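# On final and accumulated prediction errors in general regression models with nonstationary regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a bound on the accumulated prediction error (APE) can be converted into a bound on the final prediction error (FPE), for arbitrary regression models. For Markov regressors, the largest ratio of minimax FPE to minimax APE is governed by the probability of guessing the date from one observation of the regressor. The ratio is $O(1/n)$ if and only if this probability is $O(1/n)$, and a similar criterion holds for arbitrary processes. We then establish the conversion, for every predictor, when the regressors are non-explosive state space processes or fractionally integrated linear processes with centered shocks and smooth shock densities. Over short blocks no constant is lost. One consequence is an asymptotically efficient combination of arbitrary rolling-window forecasts. Another is that, with random walk regressors, the minimax FPE and the minimax short-block APE have the same constant whenever the former is regularly varying. A drift in the regressor changes the ratio from $1/n$ to $n^{-1/2}$.

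## 1. Introduction

Let the observations follow the regression model

$$y_{t+1}=f(x_t)+\varepsilon_{t+1},\qquad t\ge1, \tag{1.1}$$

where $f$ is an unknown function and, given the past, $\varepsilon_{t+1}$ has mean zero and variance $\sigma^2$. The regressor may be nonstationary, and its innovation may be correlated with the disturbance of the same date. The final prediction error (FPE, Akaike [1]) of a predictor $\hat y_{n+1}$ is

$$E(y_{n+1}-\hat y_{n+1})^2=\sigma^2+E\{\hat y_{n+1}-f(x_n)\}^2. \tag{1.2}$$

A *rule* is a sequence of measurable functions $\phi_0,\phi_1,\dots$. When it is started at date $s$, its forecast and loss at step $j$ are

$$\hat y_{s,j}=\phi_j(x_s,y_{s+1},x_{s+1},\dots,y_{s+j},x_{s+j}),\qquad L_{s,j}=\{\hat y_{s,j}-f(x_{s+j})\}^2. \tag{1.3}$$

The mean of its accumulated prediction error (APE, Rissanen [15]) exceeds $\sigma^2$ per step by $E\sum_jL_{s,j}$. From now on, FPE and APE refer to these excess terms.

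For $f(x)=\beta x$ and a unit root regressor, Ing and Sin [9], building on Wei [17], proved that least squares has APE $\sim2\sigma^2\log n$ and FPE $\sim2\sigma^2/n$. The FPE is therefore the slope of the APE. Their proof uses the explicit form of the estimate, a functional limit theorem and negative moment bounds. Later results on the FPE with unit or near-unit roots, such as [3, 8, 10], also concern least squares in linear models.

For general models, the APE is much the easier quantity. Exponential weighting bounds it for any regressor sequence (see Yang [18]), but such a bound says little about one specified date. For stationary data the gap is closed by averaging the rule over its starting date. This device appears in Yang and Barron [19] for independent data, and in Han, Jana and Wu [4] and Han, Jiang and Wu [5] for stationary processes. General forecasting bounds for nonstationary data [2, 12] contain discrepancy or drift terms that must be controlled separately.

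This article identifies the property of the regressor that can replace stationarity. For $k+m\le n$, define

$$\bar y_{n+1}=\frac1m\sum_{s=k+1}^{k+m}\hat y_{s,n-s},\qquad A_s=\sum_{j=n-k-m}^{n-k-1}L_{s,j}. \tag{1.4}$$

Thus $\bar y_{n+1}$ is the averaged predictor, and $A_s$ is the APE over a block of $m$ steps, as in Ing [7]. Define also the *dating probability*

$$g_n=\max\Big\{\frac1n\sum_{t=n+1}^{2n}Ea_t(x_t):\ a_t\ge0,\ \sum_{t=n+1}^{2n}a_t\le1\Big\}=\frac1n\int\max_{n<t\le2n}p_t, \tag{1.5}$$

where the $p_t$ are densities of the $x_t$ with respect to a common measure. This is the best chance of guessing $t$ from $x_t$ when $t$ is uniform on $(n,2n]$. It equals $1/n$ for a stationary regressor and $1$ for $x_t=t$.

In Section 2 we show that, for Markov regressors, the minimax FPE is $O(1/n)$ times the minimax APE uniformly over all models if and only if $g_n=O(1/n)$. A version for arbitrary processes is also given. Section 3 treats linear nonstationary regressors, which need not be Markovian, mixing or recurrent. There we prove that, for every $f$ and every rule,

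$$E\{\bar y_{n+1}-f(x_n)\}^2\le\frac1m\Big\{\min_sEA_s+C\Big(\frac mk\Big)^{1/2}\max_s\|A_s\|_r\Big\}, \tag{1.6}$$

where $k<s\le k+m$ and $\|\cdot\|_r$ is the $L^r$ norm. Section 4 applies (1.6) to the combination of forecasts and closes with the effects of drift and dimension.

## 2. A necessary and sufficient condition

Throughout this section, except in the lemmas and Theorem 2, the law of $(x_{t+1},\varepsilon_{t+1})$ given the past is a fixed kernel evaluated at $x_t$. Then $R_j(z)=E(L_{s,j}\mid x_s=z)$ does not depend on $s$. For a class $\mathcal F$ of regression functions, put

$$\mathrm{FPE}_n(\mathcal F)=\inf_{\hat y_{n+1}}\sup_{f\in\mathcal F}E\{\hat y_{n+1}-f(x_n)\}^2,\qquad \mathrm{APE}_n(\mathcal F)=\inf_\phi\sup_{f\in\mathcal F}\sup_z\sum_{j=0}^{n-1}R_j(z).$$

Let $\rho_n$ be the smallest number such that

$$\mathrm{FPE}_n(\mathcal F)\le\rho_n\,\mathrm{APE}_n(\mathcal F) \tag{2.1}$$

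for every class with finite APE. The lower bounds on $\rho_n$ are proved under the following condition.

**(G)** The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $\{x_t\}$.

We begin with two lemmas, in which $\{x_t\}$ is any process. The standard normal distribution function is denoted by $\Phi$.

**Lemma 1.** *Assume (G). Let $0\le h\le1$ be measurable and $\mathcal F=\{\sigma\sqrt h,-\sigma\sqrt h\}$. Some rule has expected APE at most $7\sigma^2$ for both members of $\mathcal F$, every horizon and every realization of the regressors. Moreover,*

$$\mathrm{FPE}_n(\mathcal F)\ge2\sigma^2E\Big[h(x_n)\,\Phi\Big(-\Big\{\sum_{t<n}h(x_t)\Big\}^{1/2}\Big)\Big]. \tag{2.2}$$

*Proof.* Condition on the regressors and write $v_t=\sum_{u<t}h(x_u)$. At date $t$, predict $\sigma\sqrt{h(x_t)}$ times the sign of $\sum_{u<t}\sqrt{h(x_u)}\,y_{u+1}$, with $\operatorname{sign}(0)=0$. If $v_t>0$, the sign is wrong with probability $\Phi(-\sqrt{v_t})\le e^{-v_t/2}/2$. In all cases the expected loss is at most $2\sigma^2h(x_t)e^{-v_t/2}$. Since $v_{t+1}-v_t=h(x_t)\le1$, these bounds sum to at most

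$$2\sigma^2e^{1/2}\int_0^\infty e^{-v/2}dv<7\sigma^2 .$$

For (2.2), let $p_+$ and $p_-$ be the two conditional densities of $(y_2,\dots,y_n)$. Then $\int\min(p_+,p_-)=2\Phi(-\sqrt{v_n})$. Because $(\hat y-a)^2+(\hat y+a)^2\ge2a^2$, the average of the two conditional risks of any predictor is at least $\sigma^2h(x_n)\int\min(p_+,p_-)$. □

**Lemma 2.** *Assume (G). Let $G\ge0$ be a random variable with mean $g>0$, and let $h_1,\dots,h_n$ be functions with values in $[0,1]$ such that*

$$h_s(x_s)=E(G\mid x_1,\dots,x_s),\qquad \sum_{s=1}^nh_s(z)\le2\quad\text{for all }z. \tag{2.3}$$

*For $0<\delta<1$, put $\mathcal F_s=\{\pm\sigma(\delta h_s)^{1/2}\}$. Then $\mathrm{FPE}_s(\mathcal F_s)\ge0.15\,\sigma^2\delta g$ for all but at most $\delta n$ of the integers $s\in[1,n]$.*

*Proof.* Let $N_s=\sum_{t<s}h_s(x_t)$. By the second part of (2.3), $\sum_sN_s\le2n$ on every path. The first part then gives

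$$\sum_{s=1}^nE\{h_s(x_s)N_s\}=E\Big(G\sum_{s=1}^nN_s\Big)\le2ng .$$

Hence $E\{h_s(x_s)\,\delta N_s\}\le2g$ for all but at most $\delta n$ values of $s$. Fix such an $s$. The variable $h_s(x_s)/g$ is the density of a probability measure, and $v\mapsto\Phi(-\sqrt v)$ is convex and decreasing. By (2.2) and Jensen's inequality,

$$\mathrm{FPE}_s(\mathcal F_s)\ge2\Phi(-\sqrt2)\,\sigma^2\delta g\ge0.15\,\sigma^2\delta g.\qquad\square$$

These lemmas yield the main result of the section.

**Theorem 1.** *(i) For $n\ge4$, $\rho_n\le g_{\lfloor n/4\rfloor}$. More precisely, for every $f$ and every rule, the predictor (1.4) with $k=m=\lfloor n/4\rfloor$ satisfies*

$$E\{\bar y_{n+1}-f(x_n)\}^2\le g_k\sup_z\sum_{n/2\le j<n}R_j(z). \tag{2.4}$$

*(ii) Under (G), for every $n$ and $0<\delta<1$,*

$$\rho_s\ge\delta g_n/50 \tag{2.5}$$

*for all but at most $\delta n$ of the integers $s\in[1,n]$.*

*(iii) Under (G), the following are equivalent for each $0<\gamma\le1$:*

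- *(a) $g_n=O(n^{-\gamma})$;*
- *(b) $\rho_n=O(n^{-\gamma})$;*
- *(c) $\sup_{|f|\le\sigma}\mathrm{FPE}_n(\{f,-f\})=O(n^{-\gamma})$.*

*Proof.* By convexity, the left side of (2.4) is at most $k^{-1}\sum_{s=k+1}^{2k}ER_{n-s}(x_s)$. The functions $R_{n-s}$, divided by the supremum in (2.4), are admissible in the definition of $g_k$. This proves (i).

For (ii), let $a_{n+1},\dots,a_{2n}$ attain the maximum in (1.5), and let $P$ be the transition operator of $\{x_t\}$. Set

$$G=\frac1n\sum_{t=n+1}^{2n}a_t(x_t),\qquad h_s=\frac1n\sum_{t=n+1}^{2n}P^{t-s}a_t,\quad1\le s\le n.$$

Then $EG=g_n$ and $0\le h_s\le1$, and the Markov property gives the first part of (2.3). Grouping terms according to $j=t-s$ gives the second part:

$$\sum_{s=1}^nh_s\le\frac1n\sum_{j=1}^{2n-1}P^j\Big(\sum_ta_t\Big)\le2. \tag{2.6}$$

Now (2.5) follows from Lemmas 1 and 2, since $0.15/7>1/50$.

In (iii), (a) implies (b) by (i), and (b) implies (c) by the rule of Lemma 1, with $\sigma\sqrt h$ replaced by $f$. Finally, Lemma 2 with $\delta=1/4$ supplies an $s\in(n/2,n]$ and a two-point class with $\mathrm{FPE}_s\ge0.15\,\sigma^2g_n/4$. So (c) implies (a). □

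**Remark 1.** Norris, Peres and Zhai ([13], Lemma 2.1) bounded the probability of a first visit at time $n$ in a finite chain by $n^{-1}\sum_z\sup_tP(x_t=z)$. The proof of (i) combines their argument with the averaging in [4, 19]. The main point of Theorem 1 is the converse. Whenever the regressor reveals the date, there is a model with bounded APE in which every predictor has a large FPE. In particular, models with two elements decide the question for all models.

The Markov property can be removed by allowing lagged regressors. Let $\{z_t\}$ be any process and take $x_t=(z_t,\dots,z_{t+\ell})$. This is a regression on $\ell$ lags, with the first $\ell$ values serving as a presample. Assume (G). In $\mathrm{APE}_n$, condition on the whole sequence $\{z_t\}$ and take the supremum over all sequences. Write $\rho_n(\ell)$ and $g_n(\ell)$ for the resulting quantities.

**Theorem 2.** *We have $\rho_n(\ell)\le g_{\lfloor n/4\rfloor}(\ell+n)$ for $n\ge4$, and $\rho_s(\ell+2n)\ge\delta g_n(\ell)/50$ for all but at most $\delta n$ of the integers $s\in[1,n]$. Consequently, $\max_{\ell\le Kn}\rho_n(\ell)=O(1/n)$ for every integer $K$ if and only if $g_n(Kn)=O(1/n)$ for every integer $K$.*

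*Proof.* For $j<n$, the conditional mean of $L_{s,j}$ given $\{z_t\}$ is a function of $(z_s,\dots,z_{s+\ell+n})$, and this function does not depend on $s$. The upper bound follows as in Theorem 1(i).

For the lower bound, let the $a_t$ attain $g_n(\ell)$ and put

$$G=\frac1n\sum_{t=n+1}^{2n}a_t(z_t,\dots,z_{t+\ell}),\qquad h_s(u_0,\dots,u_{\ell+2n})=\frac1n\sum_{t=n+1}^{2n}a_t(u_{t-s},\dots,u_{t-s+\ell}).$$

Then $h_s(z_s,\dots,z_{s+\ell+2n})=G$, and $\sum_sh_s\le2$ as in (2.6). Apply Lemmas 1 and 2. The equivalence follows on taking $\delta=1/4$ and $s\in(n/2,n]$, since $g_n(\ell)$ is nondecreasing in $\ell$. □

## 3. An upper bound for the FPE with integrated regressors

Let

$$Z_t=\sum_{j=0}^{t-1}\Psi_j\omega_{t-j}, \tag{3.1}$$

and put $\Psi_j=0$ for $j<0$. We assume that $x_t$ and $\varepsilon_t$ are measurable functions of $Z_t$, the functions not depending on $t$. The shocks satisfy the following condition.

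**(D)** The $\omega_t\in\mathbb R^d$ are i.i.d. with mean zero and a positive, locally Lipschitz density $q$. For some $\alpha>2$, $E|\omega_1|^\alpha<\infty$ and $E|\nabla\log q(\omega_1)|^\alpha<\infty$.

Normal, logistic and Laplace laws satisfy (D), as do Student laws with more than two degrees of freedom. The filter is of one of two types.

**(L1)** $\Psi_j=B_1\Lambda^jB_2$, where $\Lambda$ is a $p\times p$ matrix whose eigenvalues have modulus at most one.

**(L2)** $\sum_j\Psi_jz^j=Q(z)D(z)c(z)$. Here $Q$ is a matrix polynomial and $D(z)=\operatorname{diag}\{(1-z)^{-\lambda_i}\}$ with $\lambda_1,\dots,\lambda_d\ge0$. The $d\times d$ series $c(z)=\sum_jc_jz^j$ satisfies

$$\sum_j\|c_j\|<\infty,\qquad\sum_{j\ge k}\|c_j\|^2=O(1/k),\qquad\det c(z)\ne0\ \text{ for }|z|\le1 .$$

**Remark 2.** Type (L1) contains the non-explosive vector ARMA processes started at zero, with multiple, seasonal or near-unit roots and any cointegration rank. It also allows i.i.d. pairs $(\varepsilon_t,\omega_t)$ with any dependence within the pair, including $\varepsilon_t=\omega_t$. To see this, append an independent normal coordinate to the shock, and append the shock to $Z_t$.

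Type (L2) contains fractionally integrated processes of every nonnegative order. It also contains the regressor of [9], whose filter is $c(z)/(1-z)$ with $\sum_{j\ge k}|c_j|=O(1/k)$, provided that $c$ has no zero on the unit circle and the pair $(\omega_t,\varepsilon_t)$ satisfies (D). The finitely many zeros $a$ inside the circle can be moved into $Q$. Indeed, $c(z)/(z-a)$ has coefficients $\sum_{l>j}c_la^{l-j-1}$, which obey the same tail bound.

The first lemma shows that the effect of an old shock can be reproduced exactly by small changes in later shocks.

**Lemma 3.** *Assume (L1) or (L2), and fix $K\ge1$. There are $\kappa$ and $k_0$ such that, for $k\ge k_0$, $0\le\ell\le Kk$ and $k\le j<2k$, one can find $d\times d$ matrices $U_{ij}$ with*

$$\Psi_{j+t}=\sum_{i=-\ell}^{k-1}\Psi_{i+t}U_{ij}\quad(0\le t\le\ell),\qquad\sum_{i=-\ell}^{k-1}\|U_{ij}\|^2\le\frac\kappa k. \tag{3.2}$$

*The norm is the operator norm. Under (L1), $\kappa$ and $k_0$ depend only on $p$.*

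*Proof.* Assume (L1) and $k\ge4p$. There are at least $k/(4p)$ integers $h\in[k/(2p),k/p]$. For each of them write $j=\nu h+b$ with $0\le b<h$, so that $p\le\nu<4p$. The characteristic polynomial of $\Lambda^h$ has coefficients bounded by $2^p$. Dividing $z^\nu$ by it and using the Cayley–Hamilton theorem, we obtain

$$\Lambda^j=\sum_{l=0}^{p-1}a_{l,h}\Lambda^{lh+b},\qquad|a_{l,h}|\le C_p. \tag{3.3}$$

The exponents in (3.3) lie in $[0,k)$ and equal $j-(\nu-l)h$, with $1\le\nu-l<4p$. A given exponent therefore occurs for at most $4p$ values of $h$. Averaging (3.3) over $h$ yields $\Lambda^j=\sum_{i=0}^{k-1}u_i\Lambda^i$ with $|u_i|\le C_p'/k$. Take $U_{ij}=u_iI$ for $i\ge0$, and $U_{ij}=0$ otherwise.

Now assume (L2). Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Put $\chi_t=\chi\{(t-j+k)/k\}$. With $\Theta(z)=D(z)c(z)=\sum_t\Theta_tz^t$, define the power series

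$$W(z)=\sum_tW_tz^t=\Theta(z)^{-1}\sum_t\chi_t\Theta_tz^t .$$

Then $W_t=0$ for $t\le j-k$. If $k\ge2\deg Q$, the series $Q\Theta W$ and $Q\Theta$ have the same coefficients at all indices $t\ge j$. Hence $U_{ij}=W_{j-i}$ satisfies the identity in (3.2).

It remains to show that $\sum_{t\le(K+2)k}\|W_t\|^2=O(1/k)$. By Wiener's lemma, the power series $c(z)^{-1}$ has absolutely summable coefficients. It is therefore enough to prove the same bound for

$$c(z)W(z)=\sum_l\chi_lc_lz^l+\sum_l\Big\{D(z)^{-1}\sum_t(\chi_t-\chi_l)D_{t-l}z^t\Big\}c_l, \tag{3.4}$$

where the $D_t$ are the coefficients of $D$. The first sum contributes $O(1/k)$, because $\chi_l=0$ for $l\le k/4$. As $\sum\|c_l\|<\infty$, it suffices to show that the coefficients of the series in braces are $O(1/k)$ up to index $(K+2)k$, uniformly in $l$.

Consider a diagonal entry with exponent $\lambda$. For real $a$, the coefficients $b_t^{(a)}$ of $(1-z)^{-a}$ are $O\{(1+t)^{a-1}\}$ for $t\ge0$ and vanish for $t<0$. Let $v_t=(\chi_t-\chi_l)b^{(\lambda)}_{t-l}$ and $\nu=\lceil\lambda\rceil$, and let $\Delta$ be the backward difference in $t$. Leibniz's formula gives

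$$\Delta^\nu v_t=(\chi_t-\chi_l)b_{t-l}^{(\lambda-\nu)}+\sum_{i=1}^\nu\binom\nu i(\Delta^i\chi_t)\,b_{t-l-i}^{(\lambda-\nu+i)} .$$

Since $|\chi_t-\chi_l|\le C|t-l|/k$ and $|\Delta^i\chi_t|\le Ck^{-i}$,

$$|\Delta^\nu v_t|\le Ck^{-1}(1+t-l)^{\lambda-\nu},\qquad l\le t\le(K+2)k .$$

For integer $\lambda$ this is the required bound. Otherwise $\Delta^\lambda v$ is the convolution of $\Delta^\nu v$ with $b^{(\nu-\lambda)}$. The sums $\sum_{u=0}^T(1+T-u)^{\nu-\lambda-1}(1+u)^{\lambda-\nu}$ are bounded in $T$, because the two exponents lie in $(-1,0)$ and add up to $-1$. So the bound holds again. □

**Remark 3.** Property (3.2) is a quantitative form of the null controllability with vanishing energy studied by Priola and Zabczyk [14]. Polynomials in a power of the transition matrix are used to cancel marginally stable dynamics in [16].

The next lemma is our substitute for stationarity. Its use of Hellinger-type distances of order greater than two follows an idea of Ibragimov and Has'minskii [6].

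**Lemma 4.** *Assume (D) and either (L1) or (L2). Let $\alpha/(\alpha-2)<r\le\infty$, $k\ge k_0$, $1\le m\le k$ and $0\le\ell\le Kk$. Put $V_s=(Z_s,\dots,Z_{s+\ell})$. For any nonnegative measurable functions $H_{k+1},\dots,H_{k+m}$ with sum $H$,*

$$\sum_sEH_s(V_s)\le\min_sEH(V_s)+C\Big(\frac mk\Big)^{1/2}\max_s\|H(V_s)\|_r, \tag{3.5}$$

*where $k<s\le k+m$ and $C$ depends only on $\kappa,q,\alpha$ and $r$.*

*Proof.* Let $w_i$, $i\ge-\ell$, be independent copies of $\omega_1$, with $w_i$ playing the part of $\omega_{s-i}$. Then $V_s$ has the law of $(\sum_{i=-\ell}^{s-1}\Psi_{i+t}w_i)_{0\le t\le\ell}$. By (3.2), this vector equals $T(w+M_s)$, where

$$w=(w_i)_{-\ell\le i<k},\qquad M_s=\Big(\sum_{j=k}^{s-1}U_{ij}w_j\Big)_{-\ell\le i<k},$$

and the linear map $T$ does not depend on $s$. The vector $w$ is independent of $\{M_s\}$. If $q_*$ is its product density, then $w+M_s$ has density $\pi_s(v)=Eq_*(v-M_s)$. Therefore

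$$\sum_sEH_s(V_s)\le\int H(Tv)\max_s\pi_s(v)\,dv. \tag{3.6}$$

We use twice the Marcinkiewicz–Zygmund bound

$$\Big\|\sum_i\xi_i\Big\|_\alpha\le C_\alpha\Big(\sum_i\|\xi_i\|_\alpha^2\Big)^{1/2}$$

for independent centered Euclidean vectors, whose constant is free of the dimension. First, (3.2) and $Ew_j=0$ give

$$\|M_s-M_{s'}\|_\alpha\le C(|s-s'|/k)^{1/2}.$$

Second, the scores $\nabla\log q(w_i)$ are independent, and they are centered because $q$ and $\nabla q$ are integrable. Hence, for every fixed vector $u$,

$$\int|q_*^{1/\alpha}(v-u)-q_*^{1/\alpha}(v)|^\alpha dv\le\int|u'\nabla q_*^{1/\alpha}|^\alpha=\alpha^{-\alpha}E|u'\nabla\log q_*(w)|^\alpha\le C|u|^\alpha .$$

Now $\pi_s^{1/\alpha}(v)$ is the $L^\alpha$ norm of the random variable $q_*^{1/\alpha}(v-M_s)$. The triangle inequality and the last two displays yield

$$\int|\pi_s^{1/\alpha}-\pi_{s'}^{1/\alpha}|^\alpha\le CE|M_s-M_{s'}|^\alpha\le C\Big(\frac{|s-s'|}k\Big)^{\alpha/2}. \tag{3.7}$$

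Let $\Gamma=\max_s\|H(V_s)\|_r$, which we may assume finite, and let $a=\alpha(1-1/r)\in(2,\alpha]$. By the mean value theorem,

$$|\pi_s^{1/a}-\pi_{s'}^{1/a}|^a\le C(\pi_s+\pi_{s'})^{1/r}|\pi_s^{1/\alpha}-\pi_{s'}^{1/\alpha}|^a .$$

Write $\|\cdot\|_*$ for the $L^a$ norm with respect to the measure $H(Tv)\,dv$. Hölder's inequality with exponents $r$ and $\alpha/a$, together with (3.7), gives

$$\|\pi_s^{1/a}-\pi_{s'}^{1/a}\|_*\le C\Gamma^{1/a}(|s-s'|/k)^{1/2}. \tag{3.8}$$

Each interval $[k+1,s]$ is a union of dyadic intervals measured from $k+1$, with at most one of each length $2^l\le m$. In total, at most $m2^{-l}$ intervals of length $2^l$ are needed. Since $a>2$, it follows from (3.8) that

$$\Big\|\max_{s,s'}|\pi_s^{1/a}-\pi_{s'}^{1/a}|\Big\|_*\le C\Gamma^{1/a}\sum_{2^l\le m}\Big(\frac m{2^l}\Big)^{1/a}\Big(\frac{2^l}k\Big)^{1/2}\le C\Gamma^{1/a}\Big(\frac mk\Big)^{1/2}.$$

For any $s'$, the right side of (3.6) is therefore at most

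$$\big[\{EH(V_{s'})\}^{1/a}+C\Gamma^{1/a}(m/k)^{1/2}\big]^a .$$

As $EH(V_{s'})\le\Gamma$ and $m\le k$, this is at most $EH(V_{s'})+C'\Gamma(m/k)^{1/2}$. □

**Theorem 3.** *Assume (D) and either (L1) or (L2), and let $r>\alpha/(\alpha-2)$. If $k\ge k_0$, $m\le k$ and $k+m\le n\le Kk$, then (1.6) holds for every $f$ and every rule, with the constant of Lemma 4. In particular, for $k=m=\lfloor n/4\rfloor$,*

$$E\{\bar y_{n+1}-f(x_n)\}^2\le\frac Cn\max_{k<s\le2k}\|A_s\|_r. \tag{3.9}$$

*Under (L1), the constants are the same for all $B_1,B_2$ and all non-explosive $\Lambda$ of a given dimension. Moreover, $\{Z_t\}$ satisfies $g_n(Kn)=O(1/n)$ for every $K$.*

*Proof.* Take $\ell=n$. By (1.1) and (1.3), $L_{s,j}=l_j(V_s)$ for $j\le n$, with functions $l_j$ that do not depend on $s$. Put $H_s=l_{n-s}$, so that $H(V_s)=A_s$. By convexity,

$$m\,E\{\bar y_{n+1}-f(x_n)\}^2\le\sum_sEH_s(V_s),$$

and (1.6) follows from Lemma 4. For the last assertion, apply the lemma with $k=m=n$, $r=\infty$ and $H_s=a_s$. □

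The predictor (1.4) uses no knowledge of the filter or of the shock density. Theorem 3 requires neither identifiability nor negative moment bounds. Only convexity of the loss was used, so the theorem also holds for other nonnegative convex losses.

For random walks we obtain a two-sided statement. Let $x_t=x_{t-1}+\omega_t\in\mathbb R^d$, where the pairs $(\varepsilon_t,\omega_t)$ are i.i.d. and $\omega_t$ satisfies (D). For any class $\mathcal F$, define the minimax errors from an arbitrary starting point by

$$F_n=\inf_\phi\sup_{f\in\mathcal F}\sup_zR_n(z),\qquad A_{n,m}=\inf_\phi\sup_{f\in\mathcal F}\sup_z\sum_{j=n}^{n+m-1}R_j(z).$$

**Corollary 1.** *There is a constant $C$, depending only on $q$ and $\alpha$, such that for every $\mathcal F$ and all $k\ge\max(m,k_0)$,*

$$\frac{F_{n+k+m}}{1+C(m/k)^{1/2}}\le\frac{A_{n,m}}m\le F_n. \tag{3.10}$$

*If $F_n$ is regularly varying, then $A_{n,n}\asymp nF_n$, and $A_{n,m}\sim mF_n$ whenever $m=o(n)$.*

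*Proof.* For the right inequality, apply a nearly minimax $\phi_n$ to the most recent $n$ steps and use the Markov property.

For the left inequality, take any rule, restart it at steps $k+1,\dots,k+m$, and average its forecasts at step $n+k+m$. If the walk begins at $z$, the FPE is at most $m^{-1}\sum_sER_{n+k+m-s}(z+Z_s)$, where $Z_s=\omega_1+\dots+\omega_s$. Apply Lemma 4 with $\ell=0$ and $r=\infty$.

The final assertions follow by taking $k=m=n$, and by taking $k=o(n)$ with $m/k\to0$, respectively. □

The agreement of constants that Ing and Sin found for least squares thus has a minimax counterpart, over short blocks, in parametric and nonparametric models alike. It holds in every dimension, although the walk is transient for $d\ge3$.

## 4. An oracle inequality for the FPE

Ing and Wei [11] and Ing, Sin and Yu [10] showed that order selection can asymptotically match the smallest FPE among least squares autoregressions. Theorem 3 gives a result of this kind for arbitrary candidates.

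Suppose that $M\ge2$ forecasts are computed from a rolling window of length $N\ge0$:

$$\hat\psi_{i,t}=\psi_i(x_{t-N},y_{t-N+1},\dots,y_t,x_t),\qquad e_{i,t}=\hat\psi_{i,t}-f(x_t).$$

The $\psi_i$ are any measurable functions, and may come from nonlinear or misspecified models. Assume that $N\le(1-\gamma)n$ for a fixed $\gamma>0$, and that for some $b>0$,

$$E(e^{u\varepsilon_{t+1}}\mid\omega_1,\dots,\omega_t)\le e^{u^2b^2/2},\qquad u\in\mathbb R. \tag{4.1}$$

Choose $0<\theta\le1/8$, and set $\eta=\theta/b^2$, $m=\lceil\theta^2(n-N)\rceil$ and $k=n-N-m$. Started at $s$, our rule predicts $\sum_iw_{i,t}\hat\psi_{i,t}$ at date $t\ge s+N$. The weights sum to one and satisfy

$$w_{i,t}\propto\exp\Big\{-\eta\sum_{u=s+N}^{t-1}(y_{u+1}-\hat\psi_{i,u})^2\Big\}.$$

Let $\bar y_{n+1}$ be the average (1.4) of this rule.

**Theorem 4.** *Assume (D), either (L1) or (L2), and (4.1). Let $\alpha/(\alpha-2)<r<\infty$ and $\gamma n\ge\max(\theta^{-2},2k_0)$, where $k_0$ corresponds to $K=2/\gamma$. Define*

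$$v_i=\max_{|t-n|<m}\|e_{i,t}^2\|_r,\qquad\zeta=\max_{|t-n|<m}\big\|\max_i(e_{i,t}^2-b^2)_+\big\|_r .$$

*Then*

$$E\{\bar y_{n+1}-f(x_n)\}^2\le\min_i\big(Ee_{i,n}^2+C\theta v_i\big)+\frac{Cb^2\log M}{\theta^3n}+C\zeta, \tag{4.2}$$

*where $C$ depends only on $\kappa,q,\alpha,r$ and $\gamma$.*

*Proof.* We first bound $A_s$ by the usual exponential weighting argument (see [18]). Sums over $t$ run from $s+N$ to $s+N+m-1$. Put $\tilde e_{i,t}^2=\min(e_{i,t}^2,b^2)$. By (4.1) and $e^{-x}\le1-x+x^2/2$, the conditional mean of $\exp\{-\eta(e_{i,t}^2-2e_{i,t}\varepsilon_{t+1})\}$ given the past is at most

$$\exp\{-\eta(1-2\theta)\tilde e_{i,t}^2\}\le1-\eta(1-3\theta)\tilde e_{i,t}^2 .$$

Let $\tilde A=\sum_t\sum_iw_{i,t}\tilde e_{i,t}^2$. Averaging the last bound with the weights $w_{i,t}$ and iterating over $t$, we find that

$$Y=e^{\eta(1-3\theta)\tilde A}\,\frac1M\sum_i\exp\Big\{-\eta\sum_t(e_{i,t}^2-2e_{i,t}\varepsilon_{t+1})\Big\}$$

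has mean at most one. Fix $i$. By (4.1), the same is true of

$$Y'=\exp\Big(-2\eta\sum_te_{i,t}\varepsilon_{t+1}-2\eta\theta\sum_te_{i,t}^2\Big).$$

Keeping only the $i$th term of $Y$ gives

$$\eta(1-3\theta)\tilde A\le\log M+\eta(1+2\theta)\sum_te_{i,t}^2+\log Y+\log Y' .$$

Since $A_s\le\sum_t\sum_lw_{l,t}e_{l,t}^2$ and $\theta\le1/8$,

$$A_s\le(1+8\theta)\sum_te_{i,t}^2+\frac{2b^2}\theta(\log M+\log^+Y+\log^+Y')+\sum_t\max_l(e_{l,t}^2-b^2)_+. \tag{4.3}$$

Markov's inequality gives $P(\log Y>u)\le e^{-u}$, and likewise for $Y'$. For $k<s\le k+m$, all dates in (4.3) satisfy $|t-n|<m$. With $B=Cb^2\theta^{-1}\log M+m\zeta$, we obtain

$$\|A_s\|_r\le2mv_i+B,\qquad EA_{k+1}\le(1+8\theta)\sum_{t=n-m+1}^nEe_{i,t}^2+B. \tag{4.4}$$

Our choices ensure that $k\ge\gamma n/2$, $m/k\le4\theta^2$ and $m\ge\theta^2\gamma n$. For $n-m<t\le n$, the loss $e_{i,t}^2$ is a fixed function of the window $V_{t-N}$ with $\ell=N$, and $k<t-N\le k+m$. Lemma 4, with only one nonzero $H_s$, shows that

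$$Ee_{i,t}^2\le Ee_{i,n}^2+C\theta v_i .$$

Substituting this and (4.4) into (1.6), and using $Ee_{i,n}^2\le v_i$, proves (4.2). □

**Corollary 2.** *Under the assumptions of Theorem 4, the following hold.*

*(i) Let $i^*$ minimize $Ee_{i,n}^2$, and call the minimum $e_n^*$. If $v_{i^*}=O(e_n^*)$ and $b^2n^{-1}\log M+\zeta=o(e_n^*)$, then, for $\theta\to0$ sufficiently slowly,*

$$\limsup_{n\to\infty}\frac{E\{\bar y_{n+1}-f(x_n)\}^2}{e_n^*}\le1 .$$

*(ii) If $f,\psi_1,\dots,\psi_M$ are functions of $x$ bounded in absolute value by $b/2$, then $N=0$ and $\theta=1/8$ give*

$$E\{\bar y_{n+1}-f(x_n)\}^2\le C\Big\{\min_i\max_{t\le2n}\|\psi_i(x_t)-f(x_t)\|_{2r}^2+\frac{b^2\log M}n\Big\}.$$

*Proof.* Both parts follow from (4.2). In (ii), $\zeta=0$. □

Part (i) is asymptotic efficiency relative to any family of rolling-window forecasts that meets the stated moment conditions. Part (ii) gives, for integrated regressors, the rate $\log M/n$ that is familiar for independent data.

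Neither the centering nor all regularity of the shocks can be omitted. If a centered walk has steps $-1$ and $\sqrt2$, its position determines the date, so $g_n=1$. The effects of drift and dimension are as follows.

**Proposition 1.** *Let $x_t$ be a random walk in $\mathbb R^d$, started at zero, with $N(\mu,I)$ steps. Up to absolute constants,*

$$g_n\asymp\min\Big\{1,\frac{(d+n|\mu|^2)^{1/2}}n\Big\}. \tag{4.5}$$

*Proof.* Put $S=d+n|\mu|^2$. The Kullback–Leibler divergence of $p_{t+1}$ from $p_t$ is at most $d/(4t^2)+|\mu|^2/(2t)$. By Pinsker's inequality,

$$ng_n\le1+\sum_{t=n+1}^{2n-1}\int(p_{t+1}-p_t)_+\le1+S^{1/2}.$$

Conversely, for $n<t\le2n$, the mean $dt+|\mu|^2t^2$ of $|x_t|^2$ increases by at least $S$ per step. Its variance $2dt^2+4|\mu|^2t^3$ is at most $32n^2S$. Let $\hat t\in(n,2n]$ be the date whose mean is closest to the observed $|x_t|^2$. By Chebyshev's inequality, $|\hat t-t|\le L=16nS^{-1/2}$ with probability at least $1/2$. Guessing uniformly among the integers within $L$ of $\hat t$ shows that $g_n\ge1/(4L+2)$. □

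Under (G), Theorem 1 shows that (4.5) bounds the order of $\rho_n$ at all sample sizes, and is attained at a positive fraction of those in every dyadic block. Without drift the ratio is of order $\sqrt d/n$ for $d\le n^2$. With a fixed nonzero drift and fixed $d$, it is of order $n^{-1/2}$.

This loss already occurs in the threshold model $f(x)=1\{x>\tau\}$, $\tau\in(-\infty,\infty]$. Take $d=1$ in Proposition 1 and assume (G). Use as candidates the thresholds on a grid of mesh $n^{-2}$ in $[-n^2,n^2]$. For every $\tau$, one candidate differs from $f$ at $x_t$ with probability $O(n^{-2})$, uniformly in $t\le2n$. Inequality (4.3) uses no property of the regressor, so an expected APE of order $\log n$ is attainable for every fixed $\mu$. If $\mu=0$, Corollary 2(ii) with $r=2$ gives an FPE of $O(\log n/n)$, uniformly in $\tau$.

If $\mu>0$, reversing the steps gives

$$P\Big(x_n>1+\max_{t<n}x_t\Big)\ge P\Big(\inf_{t\ge1}x_t>1\Big)>0 .$$

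Since $x_n-n\mu=O_p(\sqrt n)$, there is a constant $c>0$ such that, for every $n$, some integer $\tau$ satisfies

$$P\Big(\max_{t<n}x_t\le\tau<x_n\Big)\ge cn^{-1/2}.$$

On this event the thresholds $\tau$ and $\infty$ produce the same data, while their values of $f(x_n)$ differ by one. Every predictor therefore has worst-case FPE at least $cn^{-1/2}/4$, although the APE remains logarithmic.
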